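# A SHARP REGULARITY THRESHOLD FOR A HYBRID PROJECTION ALGORITHM WITH MULTIPLE OUTPUT SETS AND UNBOUNDED TRANSFER OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inertial hybrid projection algorithm of Hoang, Nguyen and Nguyen for split variational inequalities with multiple output sets does not use the norms of the transfer operators. We study how far its convergence theorem extends to closed unbounded operators with bounded output sets. The regularity of the data is measured in a Hilbert scale by a nondecreasing sequence $\{m_k\}$. The answer depends on the parameters $\gamma_n$ in the denominators of the step sizes. Suppose that there are at least two outputs, that $\{\gamma_n\}\subset(0,1]$ is nonincreasing, and that $n^4\gamma_n$ has a limit in $[0,\infty]$. We prove that the algorithm converges strongly to a solution, for all data of the given class and all admissible remaining parameters, if and only if
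$$\sum_{n\ge1}\frac1{m_{k_n}}=\infty,\qquad k_n=\Big\lceil n\log\frac{n+2}{\gamma_n}\Big\rceil .$$
For constant $\gamma_n$, analytic data suffice but quasi-analytic data need not. No class with $m_k\to\infty$ suffices for all positive bounded $\{\gamma_n\}$. Both failures are caused by the rule that selects the output.

**Keywords:** Hilbert scale; Unbounded operator; Split variational inequality; Multiple output sets; Hybrid projection algorithm

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. It was extended to variational inequalities in [2] and to several output sets in [3]. Hoang, Nguyen and Nguyen [4] treat both extensions together. Their split variational inequality problem with multiple output sets (SVI-MOS) has the following data, where $i\in\mathcal J:=\{0,1,\dots,N\}$, $H_0=H$ and $T_0=I$.

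- (C1) $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$.
- (C2) $A_i:H_i\to H_i$ is $\alpha_i$-inverse strongly monotone.
- (C3) $T_i:H\to H_i$ is linear and bounded.
- (C4) The set $\Delta$ of all $x$ such that, for every $i$, $T_ix\in C_i$ and $\langle A_i(T_ix),z-T_ix\rangle\ge0$ for all $z\in C_i$, is nonempty.

Their algorithm, ALGO-IMHPA, converges strongly to a point of $\Delta$ [4, Theorem 3.1]. It combines the hybrid projection method [5], [6] with inertia and with self-adaptive steps of the kind used in [7]. Its main advantage is that the norms $\|T_i\|$ are never needed. This raises the question of whether they need to be finite, since a constraint on a derivative already violates (C3). We therefore replace (C3) with the following condition, and require in (C4) that $x$ belong to every domain $D(T_i)$.

- (C3′) $T_i$ is linear, closed and densely defined, and $C_i$ is bounded whenever $T_i$ is unbounded.

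Some regularity of the data is now needed even to define the iterates. The classical notions are those of analytic and quasi-analytic vectors [8], [9]. For vectors whose $k$-th order norms grow like $m_k^k$, quasi-analyticity is the Denjoy–Carleman condition $\sum1/m_k=\infty$. The closest published work that we know is that of Caruso and Michelangeli [10], [11, Chapter 3]. They use such vectors to prove convergence of the conjugate gradient method for one linear equation with an unbounded nonnegative self-adjoint operator. Pang [12] gives examples in which the hybrid method is slow, but in them it still converges.

With several outputs, the algorithm must also decide which one to use. We show that one output can keep creating high frequencies that make the step proposed by another output too short to be selected. Our results are as follows.

1. ALGO-IMHPA converges strongly for data of class $\{m_k\}$ (Definition 2.1) if $\sum1/m_{k_n}=\infty$, with $k_n$ as in (1) below (Theorem 3.1). This contains [4, Theorem 3.1].
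2. For $N\ge2$ this condition cannot be weakened, provided that either $\inf_{n\ge1} n^4\gamma_n>0$, or $\{\gamma_n\}$ is nonincreasing and $\sup n^4\gamma_n<\infty$ (Theorem 3.2). For example, the exact range for $m_k=k^\sigma$ and $\gamma_n=\exp(-n^\beta)$, $\beta>0$, is $\sigma\le1/(1+\beta)$.
3. For comparison, if the output with the largest residual is selected instead, the Denjoy–Carleman condition suffices for every positive bounded $\{\gamma_n\}$ (Proposition 3.4).

## 2. Preliminaries

An operator $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Fix $\varrho\in(0,2\min_i\alpha_i)$ and put
$$F_i=I-P_{C_i}(I-\varrho A_i),\qquad G_i(x)=T_i^*F_i(T_ix),$$
where $P_C$ is the metric projection onto $C$. For a self-adjoint operator $\Lambda\ge I$ on $H$, write $\|x\|_t=\|\Lambda^tx\|$ and $\mathcal D=\bigcap_kD(\Lambda^k)$. Throughout, $1\le m_1\le m_2\le\cdots$.

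**Definition 2.1.** The problem, together with $\varrho$ and starting points $a_{-p},\dots,a_0$, is *of class* $\{m_k\}$ if (C1), (C2), (C3′) and (C4) hold, and there are a self-adjoint $\Lambda\ge I$ and $c\ge1$ such that, for all $i\in\mathcal J$ and all integers $k\ge1$:

- (D1) $D(\Lambda^{1/2})\subset D(T_i)$ and $\|T_ix\|\le c\|x\|_{1/2}$ on $D(\Lambda^{1/2})$.
- (D2) $G_i$ is defined on $\mathcal D$, maps $\mathcal D$ into itself, and satisfies
$$\|G_i(x)\|_{k-1}\le c\|x\|_k+(cm_k)^k(1+\|x\|).$$
- (D3) $a_j\in\mathcal D$ and $\|a_j\|_k\le(cm_k)^k$ for $-p\le j\le0$.

Condition (D2) is a tame estimate, as in Nash–Moser theory [13], with control of the constants. We call the class $m_k=k$ *analytic*. Under (C1)–(C4), all data are of class $m_k\equiv1$, with $\Lambda=I$. Unbounded examples are given in Remark 3.5.

**Lemma 2.2.** (see [2], [14]) *The mapping $I-F_i$ is nonexpansive, so $F_i$ is $\frac12$-inverse strongly monotone. The zeros of $F_i$ form a closed convex set and are exactly the solutions of the $i$-th variational inequality. If $y_n\rightharpoonup y$ and $F_i(y_n)\to0$, then $F_i(y)=0$.*

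**Lemma 2.3.** *Assume (C1), (C2) and (C3′). If $x_n\rightharpoonup x$ and $F_i(T_ix_n)\to0$ for all $i$, then $x\in\Delta$. In particular, the convex set $\Delta$ is closed.*

*Proof.* Since $T_ix_n-F_i(T_ix_n)\in C_i$, the sequence $\{T_ix_n\}$ is bounded by (C3′). The graph of $T_i$ is weakly closed, so $x\in D(T_i)$ and $T_ix_n\rightharpoonup T_ix$. Now apply Lemma 2.2. $\square$

The next lemma is a standard tool for constructing worst-case operators; see [15].

**Lemma 2.4.** *Let $y_n,\eta_n$ be points of a Hilbert space with $\langle\eta_n-\eta_j,y_n-y_j\rangle\ge\alpha\|\eta_n-\eta_j\|^2$ for all $n,j$, where $\alpha>0$. Then there is an $\alpha$-inverse strongly monotone operator $B$ on the whole space with $B(y_n)=\eta_n$.*

*Proof.* The map $y_n\mapsto y_n-2\alpha\eta_n$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem it has a nonexpansive extension $S$. Take $B=(I-S)/(2\alpha)$. $\square$

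For a positive sequence $\{\gamma_n\}_{n\ge0}$ and $n\ge1$, define
$$\bar\gamma_n=\min\{1,\gamma_0,\dots,\gamma_n\},\qquad k_n=\Big\lceil n\log\frac{n+2}{\bar\gamma_n}\Big\rceil. \tag{1}$$
The sequence $\{k_n\}$ is nondecreasing, and $n\le k_n\le2n\log((n+2)/\bar\gamma_n)$.

**Lemma 2.5.** *The following statements hold.*

1. *For every $\tau>0$, the series $\sum1/m_{\lceil\tau k_n\rceil}$ converges if and only if $\sum1/m_{k_n}$ does.*
2. *If these series converge, there is a nondecreasing sequence $\{W_n\}_{n\ge1}$ such that $W_1=1$, $W_n/n^{5/4}$ is nonincreasing, $W_n\le m_{\lceil k_n/40\rceil}$ and $\sum1/W_n<\infty$.*

*Proof.* (1) For an integer $j\ge\max\{\tau,1/\tau\}$ we have $k_{2jn}\ge jk_n$. Hence $\lceil\tau k_n\rceil\le k_{2jn}$ and $k_n\le\lceil\tau k_{2jn}\rceil$. A series with nonincreasing positive terms converges if and only if its subseries along the multiples of $2j$ does.

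(2) Put $m_1'=W_1=1$, $m_n'=m_{\lceil k_n/40\rceil}$ for $n\ge2$, and
$$W_{n+1}=\min\{(1+1/n)^{5/4}W_n,\ m'_{n+1}\}.$$
Only summability needs proof. For each $n$ there is $j\le n$ with $W_n=m_j'(n/j)^{5/4}$. Since $j^{5/4}\le\frac54\sum_{i\le j}i^{1/4}$, it follows that
$$\frac1{W_n}\le\frac54n^{-5/4}\sum_{i\le n}\frac{i^{1/4}}{m_i'}.$$
Using $\sum_{n\ge i}n^{-5/4}\le5i^{-1/4}$, we get $\sum1/W_n\le\frac{25}4\sum1/m_i'<\infty$. $\square$

## 3. Main results

We first recall the algorithm of [4] in the above notation.

---

**ALGO-IMHPA**

**Step 0.** Choose $a_{-p},\dots,a_0\in H$ and set $n=0$.

**Step 1.** Put $b_n=a_n+\sum_{j=1}^p\mu_{j,n}(a_{n-j+1}-a_{n-j})$.

**Step 2.** For $i\in\mathcal J$, put $r_{i,n}=F_i(T_ib_n)$, $g_{i,n}=T_i^*r_{i,n}$, and
$$d_{i,n}=b_n-\frac{\zeta_n\|r_{i,n}\|^2}{\|g_{i,n}\|^2+\gamma_n}\,g_{i,n}.$$

**Step 3.** Choose $i_n$ maximizing $\varepsilon_{i,n}:=\|d_{i,n}-b_n\|$. Write $r_n,g_n,d_n,\varepsilon_n$ for the quantities with $i=i_n$.

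**Step 4.** Put
$$\mathbf U_n=\Big\{z:\|d_n-z\|^2\le\|b_n-z\|^2-\frac{\zeta_n(1-\zeta_n)\|r_n\|^4}{\|g_n\|^2+\gamma_n}\Big\},$$
$$\mathbf V_n=\{z:\langle z-a_n,a_0-a_n\rangle\le0\}.$$

**Step 5.** Put $a_{n+1}=P_{\mathbf U_n\cap\mathbf V_n}(a_0)$, increase $n$ by one, and return to Step 1.

---

As in [4], the parameters are subject to the following conditions.

- (O1) The real sequences $\{\mu_{j,n}\}$ are bounded.
- (O2) $\{\zeta_n\}\subset[\zeta_*,\zeta^*]\subset(0,1)$.
- (O3) $0<\gamma_n\le\gamma^*<\infty$.

Expanding the square in Step 4 gives
$$\mathbf U_n=\{z:\langle g_n,b_n-z\rangle\ge\theta_n\|r_n\|^2\},\qquad \theta_n=\frac12\Big(1-\frac{\zeta_n\gamma_n}{\|g_n\|^2+\gamma_n}\Big). \tag{2}$$
Below, $K$ denotes a constant that may change from line to line. It may depend on the data and the parameter sequences, but not on the running indices.

**Theorem 3.1.** *Suppose that (O1)–(O3) hold, the data are of class $\{m_k\}$, and*
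$$\sum_{n\ge1}\frac1{m_{k_n}}=\infty. \tag{3}$$
*Then ALGO-IMHPA is well defined and $a_n\to a_*:=P_\Delta(a_0)$ strongly.*

*Proof.* Put $v_n=a_n-a_0$. We prove four claims. The first three use neither (3) nor the rule by which $i_n$ is chosen.

**Claim 1.** The iterates are well defined and bounded, and they lie in $\mathcal D$. The series $\sum\|a_{n+1}-a_n\|^2$ and $\sum\varepsilon_n^2$ converge. If $\liminf_n\max_i\|r_{i,n}\|=0$, then $a_n\to a_*$.

Assume that $a_{-p},\dots,a_n\in\mathcal D$ and $\Delta\subset\mathbf V_n$, as is the case for $n=0$. By (D2), $g_{i,n}$ exists and belongs to $\mathcal D$. For $s\in\Delta$, Lemma 2.2 gives
$$\langle g_{i,n},b_n-s\rangle=\langle r_{i,n},T_ib_n-T_is\rangle\ge\tfrac12\|r_{i,n}\|^2. \tag{4}$$
Thus $\Delta\subset\mathbf U_n$ by (2). Hence $a_{n+1}$ exists, and $\Delta\subset\mathbf V_{n+1}$ by the characterization of the projection. The optimality conditions for two affine constraints give
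$$v_{n+1}=\lambda_nv_n-t_ng_n,\qquad\lambda_n,t_n\ge0, \tag{5}$$
where a multiplier vanishes unless its constraint is active at $a_{n+1}$. We take $\lambda_n=0$ if $v_n=0$, and $t_n=0$ if $g_n=0$. In particular $a_{n+1}\in\mathcal D$, which completes the induction.

Every $z\in\mathbf V_n$ satisfies
$$\|z-a_n\|^2\le\|z-a_0\|^2-\|v_n\|^2. \tag{6}$$
The choices $z=a_*$ and $z=a_{n+1}$ show that $\|v_n\|$ is bounded and nondecreasing, and that $\sum\|a_{n+1}-a_n\|^2<\infty$. By (O1), $\sum\|b_n-a_n\|^2<\infty$. Since $a_{n+1}\in\mathbf U_n$, we have $\varepsilon_n\le2\|b_n-a_{n+1}\|$, so $\sum\varepsilon_n^2<\infty$.

If all residuals tend to zero along a subsequence, Lemma 2.3 yields a weak cluster point of $\{a_n\}$ in $\Delta$. Then $\lim\|v_n\|\ge\|a_*-a_0\|$, and (6) gives $a_n\to a_*$.

**Claim 2.** For all $n$,
$$t_n\gamma_n\varepsilon_n\le K\|g_n\|,\qquad\lambda_n\le K(1+t_n\|g_n\|). \tag{7}$$

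Take the inner product of (5) with $a_*-a_{n+1}$. By complementarity, $a_*\in\mathbf V_n$ and (4),
$$
\begin{aligned}
K\ge\langle v_{n+1},a_*-a_{n+1}\rangle
&=\lambda_n\langle v_n,a_*-a_n\rangle+t_n\big(\langle g_n,b_n-a_*\rangle-\theta_n\|r_n\|^2\big)\\
&\ge t_n(\tfrac12-\theta_n)\|r_n\|^2.
\end{aligned}
$$
Multiplication by $2\|g_n\|$ gives the first bound. The second follows from (5), because the nonzero values of $\|v_n\|$ are bounded away from zero.

From now on, suppose that $a_n\not\to a_*$. Let $j_n$ maximize $\|r_{i,n}\|$ over $i$. By Claim 1, there are $n_0$ and $r_*>0$ with $\|r_{j_n,n}\|\ge r_*$ for $n\ge n_0$. By (4), $\|g_{j_n,n}\|$ is then bounded away from zero. Conditions (O2) and (O3) give
$$\varepsilon_{j_n,n}\ge\frac{\|r_{j_n,n}\|^2}{K\|g_{j_n,n}\|},\qquad n\ge n_0. \tag{8}$$

**Claim 3.** Let $k\ge n\ge1$ be integers such that $W:=cm_{3k}\le n^2$. Put
$$|x|_j=\|\max\{1,\Lambda/W\}^jx\|,\qquad X_l=1+\max_{-p\le j\le l}|a_j|_{3k-l}\quad(0\le l\le n).$$
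Then
$$X_0\le K,\qquad X_{l+1}\le K(1+\lambda_l+t_lW)X_l\quad(l<n). \tag{9}$$
Moreover, if $n_0\le l\le n$ and $X_l\le\Theta^k$ with $\Theta\ge1$, then
$$\max_i\|g_{i,l}\|\le K\Theta W,\qquad\varepsilon_{j_l,l}^2\ge\frac1{K\Theta W}. \tag{10}$$

The norms $|x|_j$ are nondecreasing in $j$, and
$$\max\{\|x\|,W^{-j}\|x\|_j\}\le|x|_j\le\|x\|+W^{-j}\|x\|_j .$$
So (D3) gives $X_0\le K$. For $1\le j\le3k$, condition (D2) at the orders $1$ and $j$ gives $|G_i(x)|_{j-1}\le2(c+1)W(1+|x|_j)$. With (O1), we obtain
$$|g_{i,l}|_k\le|g_{i,l}|_{3k-l-1}\le KWX_l. \tag{11}$$
This and (5) prove (9).

By (D1) and duality, $\|g_{i,l}\|_{-1/2}\le c\|r_{i,l}\|$. Split $g_{i,l}$ by the spectral projections of $\Lambda$ at the point $2\Theta W$. Since $W2^{-k}\le n^22^{-n}\le2$, estimate (11) yields
$$\|g_{i,l}\|\le c\sqrt{2\Theta W}\,\|r_{i,l}\|+(2\Theta)^{-k}|g_{i,l}|_k\le K\sqrt{\Theta W}\,\|r_{i,l}\|+K.$$
By (4), $\|r_{i,l}\|^2\le K\|g_{i,l}\|$, and the first bound in (10) follows. The second follows from (8) and $\|r_{j_l,l}\|\ge r_*$.

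**Claim 4.** The assumption $a_n\not\to a_*$ contradicts (3).

Let $n$ be large, put $k=12k_n$, and suppose that $W=cm_{3k}\le n^2$. Step 3 ensures that $\varepsilon_l\ge\varepsilon_{j_l,l}$. If $n_0\le l<n$ and $X_l\le e^k$, then (7) and (10) give
$$t_l\le KW^{3/2}/\bar\gamma_n,\qquad\lambda_l\le KW^{5/2}/\bar\gamma_n.$$
Hence $X_{l+1}\le Kn^5X_l/\bar\gamma_n$ by (9). After enlarging $K$, this also holds for the finitely many $l<n_0$. Once $n\ge K$, induction gives
$$X_l\le(n^6/\bar\gamma_n)^{l+1}\le e^{12k_n}=e^k,\qquad0\le l\le n.$$
Therefore $\varepsilon_n^2\ge1/(KW)$ by (10). Including the case $W>n^2$, we have, for all large $n$,
$$\frac1{cm_{36k_n}}\le K\varepsilon_n^2+\frac1{n^2}.$$
The right-hand side is summable by Claim 1. By Lemma 2.5(1), this contradicts (3). $\square$

The next theorem shows that (3) cannot be improved.

**Theorem 3.2.** *Let $N\ge2$ and $p\ge1$. Suppose that (O2) and (O3) hold, that $\sum1/m_{k_n}<\infty$, and that one of the following conditions holds:*

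- (a) $\inf_{n\ge1}n^4\gamma_n>0$;
- (b) $\{\gamma_n\}$ *is nonincreasing and* $\sup_nn^4\gamma_n<\infty$.

*Then there are data of class $\{m_k\}$, with $\varrho=1$ and all starting points equal to $0$, for which ALGO-IMHPA satisfies $\inf_n\operatorname{dist}(a_n,\Delta)>0$. In case (a), all inertial parameters are zero. In case (b), $\mu_{1,n}=\frac12$ for $n\ge2$ and the others are zero.*

*Proof.* It suffices to treat $N=2$, since outputs with $T_i=0$ and $C_i=\{0\}$ can be added. Write $\mu_n=\mu_{1,n}$.

The iterate $a_n$ will have a small component $h_ne_n$ of high frequency. Output 1 moves this component from $e_n$ to $e_{n+1}$. Output 2 remains violated, but the same component makes $\|g_{2,n}\|$ so large that output 2 is never selected after the first step.

Take $\{W_n\}$ from Lemma 2.5(2) and a large integer $n_*$. Put $h_0=0$ and
$$h_n=W_{n+n_*}^{-1/2},\qquad\sigma_n=\Big(\frac{\bar\gamma_n}{n+2}\Big)^{1/10}\qquad(n\ge1).$$
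The symbol $o(1)$ refers to $n_*\to\infty$, uniformly in all other indices. The sequence $\{h_n\}_{n\ge1}$ is nonincreasing. With $K_0=\sum1/W_j$,
$$\sum_nh_n^2=o(1),\qquad\frac{h_{n+1}}{h_n}=1+o(1),\qquad(n+n_*)^{-5/4}\le h_n^2\le\frac{K_0}{n+n_*}. \tag{12}$$

We work in $H=E\oplus\ell^2$, where $\{e_n\}_{n\ge1}$ is the standard basis of $\ell^2$ and a bar over a vector denotes its component in the Hilbert space $E$. Given $\bar a_n\in E$ and positive numbers $\kappa_n,\lambda_n$, put $a_0=b_0=0$ and, for $n\ge1$,
$$a_n=\bar a_n+h_ne_n,\qquad b_n=a_n+\mu_n(a_n-a_{n-1}),$$
$$g_n=\kappa_n(\lambda_na_n-a_{n+1}),\qquad D_n=\frac2{\kappa_n}\langle g_n,b_n-a_{n+1}\rangle .$$

**Claim 1.** For large $n_*$, one can choose $E$, a convergent sequence $\bar a_n\to\bar a$, numbers $\kappa_n>0$ and $\lambda_n\in[\frac56,\frac76]$, a bounded linear operator $L$ from $E$ into a Hilbert space $E'$, and a $\frac23$-inverse strongly monotone operator $B$ on $E'$ with the following properties. Here $n\ge1$ and $\eta_n=B(L\bar b_n)$.

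- (P1) $\langle a_{n+1}-a_n,a_n\rangle=0$, $\|a_1\|\ge1$ and $\|\bar a\|\le1.1\|a_1\|$.
- (P2) $L^*\eta_n=\bar g_n$ and $\|\eta_n\|^2=\kappa_n(D_n-h_n^2/4)$.
- (P3) $D_n\le405h_n^2$ and $\kappa_nD_n\ge\frac52h_n\|g_n\|$.
- (P4) $\gamma_n\le K\|g_n\|^2$ and $\kappa_nh_n^2\le K\sigma_n$, where $K$ may depend on $n_*$.
- (P5) $B(L\bar a)=0$, and for every $q\ge2\|a_1\|$ there is $s\in E$ with $B(Ls)=0$ and $\langle a_1,s\rangle=q\|a_1\|$.

*Case (a).* Let $E=E'=\mathbb R$, $L=I$, $\bar a_1=1$ and $\bar a_{n+1}=\bar a_n+h_n^2/\bar a_n$. Then $\bar a_n$ increases to $\bar a=1+o(1)$, and (P1) holds. Whatever $\kappa_n$ and $\lambda_n$ are, (P1) gives
$$D_n=2\|a_{n+1}-a_n\|^2=(4+o(1))h_n^2.$$
Define
$$\pi_n=(n+n_*)^{-1/4},\qquad\kappa_n=\frac{\pi_n^2}{D_n-h_n^2/4},\qquad\lambda_n=\frac{\bar a_{n+1}-\pi_n/\kappa_n}{\bar a_n}.$$
Then $\bar g_n=-\pi_n$. By (12), $h_n\le\sqrt{K_0}\,\pi_n^2$, so $\pi_n/\kappa_n=o(1)h_n$. Consequently,
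$$\lambda_n=1+o(1),\qquad\|g_n\|=(\sqrt2+o(1))\kappa_nh_n,$$
which proves (P3). The norm $\|g_n\|$ is comparable to $\pi_n^2/h_n\ge K_0^{-1/2}$. Also $\kappa_nh_n^2\le K(n+2)^{-1/2}\le K\sigma_n$, because (a) gives $\bar\gamma_n\ge(n+2)^{-4}/K$. This proves (P4).

Let $B$ be affine on each $[\bar a_n,\bar a_{n+1}]$ with $B(\bar a_n)=-\pi_n$, constant on $(-\infty,1]$, and zero on $[\bar a,\infty)$. By (12),
$$0<\pi_n-\pi_{n+1}\le\tfrac14(n+n_*)^{-5/4}\le\bar a_{n+1}-\bar a_n.$$
Thus $B$ is nondecreasing and $1$-Lipschitz, hence $1$-inverse strongly monotone. Property (P2) holds by construction, and (P5) holds with $s=q\|a_1\|\ge2>\bar a$.

*Case (b).* Let $E$ have the orthonormal basis $\varphi,\varphi',\psi_1,\psi_2,\dots$. Put $\lambda_n=1$, $\kappa_n=\bar\gamma_n^{1/4}$, and
$$\bar a_n=\varphi'+x_n\varphi+10\sum_{j=1}^{n-1}h_j(\psi_j+\psi_{j+1}),$$
where
$$x_1=1,\qquad x_{n+1}=x_n+\frac{h_n^2-100h_nh_{n-1}}{x_n}.$$
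By (12) and induction, $x_n=1+o(1)$ and $|x_{n+1}-x_n|\le200h_n^2$. Hence $\bar a_n$ converges, $\|\bar a-\bar a_1\|=o(1)$, and (P1) holds. Moreover,
$$\|a_{n+1}-a_n\|^2=(202+o(1))h_n^2,$$
$$\langle a_{n+1}-a_n,a_n-a_{n-1}\rangle=(99+o(1))h_n^2\qquad(n\ge2).$$
Since $\mu_1=0$, it follows that
$$D_n=(404-198\mu_n+o(1))h_n^2,\qquad n\ge1. \tag{13}$$
This gives (P3). By (b) and (12), $\|g_n\|^2\ge\bar\gamma_n^{1/2}(n+n_*)^{-5/4}\ge\gamma_n/K$ and $\kappa_nh_n^2\le K\sigma_n$. This is (P4).

Let $E'$ have the orthonormal basis $f_0,f_1,\dots$. With $\xi_n=\bar a_{n+1}-\bar a_n$, define
$$\eta_n=\sqrt{\kappa_n(D_n-h_n^2/4)}\,\big(\sqrt{0.95}\,f_0+\sqrt{0.05}\,f_n\big),\qquad Lx=-\sum_{n\ge1}\frac{\kappa_n\langle\xi_n,x\rangle}{\sqrt{0.05}\,\|\eta_n\|}f_n.$$
The operator $L$ is bounded. Indeed, $\kappa_n/\|\eta_n\|\le K/h_n$, and $\xi_n/h_n$ differs from $10(\psi_n+\psi_{n+1})$ by a vector of norm at most $200h_n$. Also $L^*\eta_n=-\kappa_n\xi_n=\bar g_n$.

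We now check the hypothesis of Lemma 2.4. Let $j>n\ge1$ and $\nu_n=\kappa_nh_n^2$, so that $\nu_n\ge\nu_j$. We have
$$\bar b_j-\bar b_n=\xi_n+\dots+\xi_{j-1}+\tfrac12\xi_{j-1}-\mu_n\xi_{n-1}.$$
The $\varphi$-coordinate of this vector is $o(1)$. Its inner product with $\xi_n$ is $(350-100\mu_n+o(1))h_n^2$ if $j=n+2$, and $(300-100\mu_n+o(1))h_n^2$ otherwise. Its inner product with $\xi_j$ is $(150+o(1))h_j^2$. Therefore
$$\langle\eta_n-\eta_j,L\bar b_n-L\bar b_j\rangle\ge(299-100\mu_n)\nu_n-151\nu_j. \tag{14}$$
By (13), $300\nu_n\le\|\eta_n\|^2\le(405-200\mu_n)\nu_n$ for all $n\ge1$. Since $\mu_j=\frac12$,
$$\|\eta_n-\eta_j\|^2=\|\eta_n\|^2+\|\eta_j\|^2-1.9\|\eta_n\|\|\eta_j\|\le(405-200\mu_n)\nu_n-265\nu_j.$$
Two thirds of the last expression is at most the right-hand side of (14). Lemma 2.4 now provides $B$ with $B(L\bar b_n)=\eta_n$, which proves (P2).

Finally, $\eta_n\to0$ gives $B(L\bar a)=0$. Since $L\varphi'=0$ and $\langle a_1,\varphi'\rangle=1$, a suitable point of $\bar a+\mathbb R\varphi'$ satisfies (P5). This proves Claim 1, and $n_*$ is now fixed.

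**Claim 2.** There is an SVI-MOS for which ALGO-IMHPA generates a fixed positive multiple of $\{a_n\}$, and this sequence stays at a positive distance from $\Delta$.

For $\chi\ge1$, replacing $C_i$, $A_i$, $\gamma_n$ with $\chi C_i$, $\chi A_i(\cdot/\chi)$, $\chi^2\gamma_n$ multiplies the iterates starting at $0$ by $\chi$. It also preserves the class, with a different constant $c$. We may therefore construct the problem for the parameters $\gamma_n'=\gamma_n/\chi^2$. The numbers $k_n$, $\sigma_n$ and the objects of Claim 1 are left unchanged. By (P4), choose $\chi$ so that
$$\gamma_0'\le10^{-5},\qquad\gamma_n'\le10^{-5}\|g_n\|^2\quad(n\ge1). \tag{15}$$

For $n\ge1$, define $\theta_n$ by (2) with $\gamma_n'$ in place of $\gamma_n$, and put
$$u_n=\lambda_nh_ne_n-h_{n+1}e_{n+1},\qquad\delta_n=\frac{h_n^2}4+\Big(\frac1{2\theta_n}-1\Big)D_n,$$
$$\tau_n=\sqrt{\kappa_n/\delta_n},\qquad\vartheta_n=\langle u_n,b_n\rangle-\delta_n .$$
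By (P3) and (15), $h_n^2/4\le\delta_n\le h_n^2/3$. As $\langle u_n,b_n\rangle=(1+\mu_n)\lambda_nh_n^2$, we get $\vartheta_n\ge h_n^2/2$. For $j\ne n$, the only possibly nonzero values of $\langle u_j,b_n\rangle$ are $\langle u_{n-1},b_n\rangle<0$ and $\langle u_{n-2},b_n\rangle=\mu_nh_{n-1}^2\le h_{n-2}^2/2$. Thus
$$\langle u_n,b_n\rangle=\vartheta_n+\delta_n,\qquad\langle u_j,b_n\rangle\le\vartheta_j\quad(j\ne n). \tag{16}$$

Let $w=a_1/\|a_1\|$. By the intermediate value theorem, there is $q\in[2\|a_1\|,3\|a_1\|]$ with
$$\frac q2\Big(1-\frac{\zeta_0\gamma_0'}{q^2+\gamma_0'}\Big)=\|a_1\|. \tag{17}$$
Let $\Lambda$ be the identity on $E$, and let $\Lambda e_n=\omega_ne_n$ with $\omega_n=Z/h_n^2$. The large constants $Z$ and $R$ are chosen below. Take $C_0=H$, $A_0=0$, $H_1=E'\oplus\ell^2$ and $H_2=\mathbb R\oplus\ell^2$. For $x=\bar x+z$ with $z\in\ell^2$, define
$$T_1x=\big(L\bar x,(\tau_j\langle u_j,z\rangle)_{j\ge1}\big),\qquad A_1(y',y)=(B(y'),0),$$
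$$C_1=\{y':\|y'\|\le R\}\times Q,\qquad Q=\{y\in\ell^2:\|y\|\le R,\ y_j\le\tau_j\vartheta_j\text{ for all }j\},$$
$$T_2x=(\langle w,x\rangle,\Lambda^{1/2}z),\qquad A_2=0,\qquad C_2=\{(q,0)\}.$$
On their maximal domains, $T_1$ and $T_2$ are closed and densely defined. We may take all $\alpha_i=\frac23$, so $\varrho=1$ is admissible.

The second component of $T_1b_n$ has at most three nonzero entries. The entry with index $j$ is at most $K\sqrt{\kappa_j}\,h_j$ in absolute value. By (P4), $\{T_1b_n\}$ is therefore bounded, and so is $\{B(L\bar b_n)\}$. Take $s$ from (P5) and choose
$$R>\|Ls\|+\sup_{n\ge0}\big(\|T_1b_n\|+\|B(L\bar b_n)\|\big).$$
Then $s\in\Delta$, so (C1), (C2), (C3′) and (C4) hold. With this $R$, the two ball constraints in $C_1$ are inactive when $F_1(T_1b_n)$ is computed.

*The step $n=0$.* We have $r_{1,0}=(B(0),0)$ and $g_{1,0}=L^*B(0)$. By (P5),
$$\tfrac23\|B(0)\|^2\le-\langle B(0),L\bar a\rangle\le\|g_{1,0}\|\|\bar a\|,$$
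so $\varepsilon_{1,0}\le1.65\zeta_0\|a_1\|$. On the other hand, $\|r_{2,0}\|=q$ and $g_{2,0}=-qw$, so $\varepsilon_{2,0}\ge1.9\zeta_0\|a_1\|$. Since $\varepsilon_{0,n}=0$ for all $n$, output 2 is selected. By (2) and (17), $\mathbf U_0=\{x:\langle w,x\rangle\ge\|a_1\|\}$, and the next iterate is $a_1$.

*The steps $n\ge1$.* By (16), $r_{1,n}=(\eta_n,\tau_n\delta_ne_n)$. Property (P2) gives
$$g_{1,n}=\bar g_n+\kappa_nu_n=g_n,\qquad\|r_{1,n}\|^2=\frac{\kappa_nD_n}{2\theta_n}. \tag{18}$$
By (P3) and (15), $\varepsilon_{1,n}\ge2.4\zeta_nh_n$.

The number $K_1=\sup_n|\langle w,b_n\rangle-q|$ does not depend on $Z$, and
$$\|r_{2,n}\|^2\le K_1^2+\big((1+\mu_n)^2+\mu_n^2\big)Z,\qquad\|g_{2,n}\|\ge\frac{(1+\mu_n)Z}{h_n}-K_1.$$
For $\mu_n\in\{0,\frac12\}$ we have $((1+\mu_n)^2+\mu_n^2)/(1+\mu_n)\le\frac53$. Hence, for large $Z$,
$$\varepsilon_{2,n}\le\zeta_n\frac{\|r_{2,n}\|^2}{\|g_{2,n}\|}\le2\zeta_nh_n\qquad\text{for all }n\ge1.$$
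Thus output 1 is selected. By (18) and (P1), $a_{n+1}$ lies on the boundaries of both $\mathbf U_n$ and $\mathbf V_n$. Since $a_{n+1}=\lambda_na_n-g_n/\kappa_n$, every $x\in\mathbf U_n\cap\mathbf V_n$ satisfies
$$\langle a_{n+1},x-a_{n+1}\rangle=\lambda_n\langle a_n,x-a_n\rangle+\kappa_n^{-1}\langle g_n,a_{n+1}-x\rangle\ge0 .$$
So $a_{n+1}=P_{\mathbf U_n\cap\mathbf V_n}(0)$, as required.

By (P1), $\|a_n\|$ increases to $\|\bar a\|\le1.1\|a_1\|$. Every $x\in\Delta$ has $\|x\|\ge\langle w,x\rangle=q\ge2\|a_1\|$. Hence $\operatorname{dist}(a_n,\Delta)\ge0.9$ for all $n$.

**Claim 3.** The constructed data are of class $\{m_k\}$.

Condition (D3) is trivial, and so are (D1) and (D2) for $i=0$. For $i=2$, (D1) is clear, and (D2) follows from $G_2(x)=(\langle w,x\rangle-q)w+\Lambda z$ and $\|w\|_{k-1}\le\omega_1^{k-1}$.

For $i=1$, put $J_n=\tau_n^2\|u_n\|^2$. By (P4),
$$J_n\le12\kappa_n\le K\sigma_n\omega_n. \tag{19}$$
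Hence $\sum\tau_n^2\langle u_n,z\rangle^2\le\sum J_n(z_n^2+z_{n+1}^2)\le K\|z\|_{1/2}^2$, which proves (D1).

Next we show that, for all $n,k\ge1$,
$$J_n\omega_{n+1}^{k-1}\le K\omega_n^k+(Km_k)^k. \tag{20}$$
By (19), the left-hand side is at most $K\sigma_n\omega_{n+1}^k$. Lemma 2.5(2) gives $\omega_{n+1}/\omega_n\le e^{2/n}$, and (1) gives $\sigma_n\le e^{-k_n/(20n)}$. If $k\le k_n/40$, it follows that $\sigma_n\omega_{n+1}^k\le\omega_n^k$. If $k>k_n/40$, then $\omega_{n+1}=ZW_{n+1+n_*}\le KW_n\le Km_k$. This proves (20).

Let $x\in\mathcal D$ and write $F_1(T_1x)=(y',y)$. Since $L$ is bounded and $\Lambda=I$ on $E$, we have $\|L^*y'\|_{k-1}\le K(1+\|x\|)$. Replacing one coordinate of a point of $Q$ by zero gives another point of $Q$. The minimizing property of $P_Q$ therefore implies $|y_n|\le\tau_n|\langle u_n,z\rangle|$. Summing separately over even and odd $n$ and using (20), we obtain
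$$
\begin{aligned}
\Big\|\sum_n\tau_ny_nu_n\Big\|_{k-1}&\le\Big(2\sum_nJ_n^2\omega_{n+1}^{2k-2}(z_n^2+z_{n+1}^2)\Big)^{1/2}\\
&\le K\|z\|_k+(Km_k)^k\|z\|.
\end{aligned}
$$
In particular, the series converges in every norm of the scale. Thus $(y',y)\in D(T_1^*)$ and $G_1(x)=L^*y'+\sum\tau_ny_nu_n$, which proves (D2). $\square$

Fix $N\ge2$, $p\ge1$ and a sequence $\{\gamma_n\}$ satisfying (O3). Call a class *sufficient* if ALGO-IMHPA converges strongly to a solution for all data of that class and all parameters satisfying (O1) and (O2).

**Corollary 3.3.** *Under (a) or (b), the class $\{m_k\}$ is sufficient if and only if (3) holds. In particular:*

1. *If $\gamma_n$ is constant, the analytic class is sufficient. The class $m_k=k\log^\sigma(k+2)$ is not sufficient for any $\sigma>0$, although it is quasi-analytic for $\sigma\le1$.*
2. *If $\gamma_n=\exp(-n^\beta)$ with $\beta>0$, the class $m_k=k^\sigma$, $\sigma\ge0$, is sufficient if and only if $\sigma\le1/(1+\beta)$.*
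3. *A class is sufficient for every $\{\gamma_n\}$ satisfying (O3) if and only if $\{m_k\}$ is bounded.*

*Proof.* The equivalence combines Theorems 3.1 and 3.2. In (1), $k_n$ is of order $n\log n$, and in (2) it is of order $n^{1+\beta}$. If $\{m_k\}$ is bounded, condition (3) always holds. Otherwise, choose $\{\gamma_n\}$ decreasing so fast that (b) holds and $m_{k_n}\ge n^2$. $\square$

The following comparison shows that the failures inside quasi-analytic classes are due to Step 3.

**Proposition 3.4.** *Suppose that (O1)–(O3) hold, the data are of class $\{m_k\}$, and $\sum1/m_k=\infty$. If $i_n$ is chosen in Step 3 to maximize $\|r_{i,n}\|$, then $a_n\to P_\Delta(a_0)$ strongly.*

*Proof.* Suppose not. Claims 1–3 in the proof of Theorem 3.1 apply, with $j_n=i_n$. By (C3′), $\|T_{i_n}b_n\|\le\|r_n\|+K$. For $n\ge n_0$, (8) therefore gives
$$|\langle g_n,v_n\rangle|\le\|g_n\|\|a_n-b_n\|+|\langle r_n,T_{i_n}(b_n-a_0)\rangle|\le\|g_n\|\big(\|a_n-b_n\|+K\varepsilon_n\big).$$
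For large $n$, the component of $g_n$ orthogonal to $v_n$ thus has norm at least $\|g_n\|/2$. By (5), $t_n\|g_n\|\le2\|a_{n+1}-a_n\|$. Hence $\{\lambda_n\}$ is bounded by (7). By (8), $t_n\le K\varepsilon_n\|a_{n+1}-a_n\|$ for large $n$, so $\sum t_n<\infty$. Hardy's inequality shows that the numbers $\hat t_n=(\frac1n\sum_{l<n}\sqrt{t_l})^2$ satisfy $\sum\hat t_n\le4\sum t_n<\infty$.

Take $k=n$ and $W=cm_{3n}$. If $W\le n^2$ and $W\hat t_n\le1$, then (9) yields
$$X_n\le K^{n+1}\prod_{l<n}(1+t_lW)\le K^{n+1}\exp\Big(2\sum_{l<n}\sqrt{t_lW}\Big)\le(K^2e^2)^n,$$
and (10) gives $\varepsilon_n^2\ge1/(KW)$. In all cases, $1/(cm_{3n})\le n^{-2}+\hat t_n+K\varepsilon_n^2$ for $n\ge n_0$. This contradicts $\sum1/m_k=\infty$. $\square$

**Remark 3.5.** Let $H=H_i=L^2(\mathbb T^d)$, $\Lambda=I-\sum_j\partial_j^2$, $C_0=H$ and $A_0=0$. Let $T_1,\dots,T_N$ be differential operators of order at most one with constant coefficients, on their maximal domains. Fix $c_0\ge1$, and call $y$ regular if $\|y\|_k\le(c_0m_k)^k$ for all $k\ge1$. Suppose that, for each $i\ge1$, either $C_i$ is a closed ball with a regular centre and $A_i=0$, or $C_i$ consists of regular points and $A_i$ is any operator satisfying (C2). Then $F_i(y)=t(y-y')$, where $t\in[0,1]$ and the regular point $y'$ depend on $y$. Conditions (D1) and (D2) follow. Thus, under (3), Theorem 3.1 applies to every consistent problem of this form with regular starting points.

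## 4. Conclusion

For at least two outputs, and for parameters $\gamma_n$ satisfying (a) or (b), condition (3) describes exactly the classes of data to which the convergence theorem of [4] extends. The decay of $\gamma_n$, which does not affect convergence for bounded operators, determines the threshold for unbounded ones. We have not proved necessity for $N=1$ or for sequences $\{\gamma_n\}$ satisfying neither (a) nor (b). The counterexamples use a nonlinear operator $A_1$, so the exact threshold for systems of linear equations is also left open.
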